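\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Shorter Analysis of Bandit-Based Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Inner Product Search (MIPS) asks which of $n$ vectors in $\mathbb{R}^d$ has the largest inner product with a query. The BanditMIPS algorithm of Tiwari et al.\ solves it by sampling coordinates, and their main theorem bounds its cost in terms of the gaps between the inner products. We give a short proof of this guarantee. One tail bound, for the difference between a vector's estimate and that of the best vector, yields both correctness and cost. The theorem cannot be proved exactly as printed: its logarithm lacks a scale factor, and its count can miss up to a factor of two from the final exact computation. We show by example that both corrections are needed. With them, our proof reaches the printed leading constant $16$, which the classical elimination argument does not.
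\end{abstract}

\section{Introduction}

In MIPS, the input is a \emph{query} $\mathbf{q}\in\mathbb{R}^d$ and \emph{atoms} $\mathbf{v}_1,\dots,\mathbf{v}_n\in\mathbb{R}^d$, and the output is an index
\begin{equation}\label{eq:mips}
i^*\in\argmax_{1\le i\le n}\mathbf{v}_i^T\mathbf{q}.
\end{equation}
Direct evaluation takes $nd$ multiplications. BanditMIPS \cite{tiwari} estimates the inner products from random coordinates and discards the atoms that fall behind.

Theorem~1 of \cite{tiwari} states that, with probability at least $1-\delta$, the algorithm solves \eqref{eq:mips} with
\begin{equation}\label{eq:printed}
M\le\sum_{i=1}^n\min\left[\frac{16c_0^2}{\Delta_i^2}\log\frac{n}{\delta\Delta_i}+1,\;2d\right]
\end{equation}
multiplications. Here $\Delta_i$ is the normalized gap of atom $i$, and $c_0$ controls the width of the confidence intervals (CIs). The proof there first makes all CIs valid at once and then deduces what the algorithm does.

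We bound the probabilities of the algorithm's own decisions instead. An atom can do harm in only two ways: it eliminates the best atom, or the best atom fails to eliminate it in time. Both are upper-tail events for the same running average, so one Chernoff bound covers them.

Inequality \eqref{eq:printed} is false in general, so what we prove is a corrected statement (Theorem~\ref{thm:main}). It keeps the success probability, the constant $16$, the powers of $n$, $\delta$ and $\Delta_i$, and the cap $2d$. Theorem~\ref{thm:general} extends it to arbitrary CIs, and Theorem~\ref{thm:counter} shows that the corrections cannot be dropped.

\subsection{Related work}

\textbf{Adaptive sampling:} Liu, Wu and Mozafari \cite{liu} treated MIPS as best-arm identification. Bagaria et al.\ \cite{medoids,bmo} earlier used bandits with an exact fallback for medoids and nearest neighbors, and obtained bounds of the shape \eqref{eq:printed}. Their proofs are short because the confidence level is the same in every round, but this puts the sampling horizon (here $d$) inside the logarithm.

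\medskip\noindent
\textbf{Successive elimination:} The loop of BanditMIPS is a Hoeffding race \cite{maron}, or successive elimination \cite{evendar}. The simplest earlier analysis we know is that of Even-Dar, Mannor and Mansour \cite{evendar}; see \cite[Section 1.3]{slivkins} for a textbook version of the reasoning. We call it the \emph{classical argument}. The proof in \cite{tiwari} follows it, and we keep its summable error levels.

\medskip\noindent
\textbf{Pairwise comparisons:} Comparing each arm with the best one and taking a union bound over the pairs goes back at least to Paulson \cite{paulson}; see de Heide \cite{deheide} for a recent account. Kim and Nelson \cite{kim} and Saad, Blanchard and Verzelen \cite{saad} design procedures around differences of dependent arms. Closest to our proof is the analysis of two-armed elimination by Kaufmann, Capp\'e and Garivier \cite{kcg}, which controls both the error and the stopping time through the difference of the empirical means. These ideas are theirs. Our contribution is to apply them to the existing test of BanditMIPS, with a deadline whose size can be bounded in two lines.

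\section{Preliminaries and Notation}

Let $n\ge2$, $\delta\in(0,1)$ and $[n]=\{1,\dots,n\}$. Put $\mu_i=\mathbf{v}_i^T\mathbf{q}/d$, fix a maximizer $i^*$, and put $\Delta_i=\mu_{i^*}-\mu_i$. Ties are allowed, and a bound with $\Delta_i=0$ in its denominator is read as $+\infty$. Logarithms are natural, and $\log_+x=\max(\log x,0)$.

A random variable $Y$ is \emph{$c$-sub-Gaussian} if $\mathbb{E}e^{\lambda(Y-\mathbb{E}Y)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$. For the average $\bar Y_t$ of $t$ independent copies, Markov's inequality with $\lambda=x/c^2$ gives the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr(\bar Y_t\ge\mathbb{E}Y+x)\le e^{-tx^2/(2c^2)}\qquad(x\ge0).
\end{equation}
The difference of two $\sigma$-sub-Gaussian variables is $2\sigma$-sub-Gaussian, however they depend on each other. Indeed, after centering, Cauchy--Schwarz gives
\[
\mathbb{E}e^{\lambda(Y-Y')}\le\bigl(\mathbb{E}e^{2\lambda Y}\,\mathbb{E}e^{-2\lambda Y'}\bigr)^{1/2}\le e^{2\lambda^2\sigma^2}.
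\]

\section{Algorithm}

Let $J_1,J_2,\dots$ be independent and uniform on $[d]$. For every atom $i$ and every $t\ge1$, whether or not the algorithm computes these numbers, define
\[
\hat\mu_i(t)=\frac1t\sum_{k=1}^t q_{J_k}v_{iJ_k},\qquad
r_t=\sigma\sqrt{\frac{2\log(4ns_t^2/\delta)}{t}},\qquad s_t=\max(t-1,1).
\]

\begin{algorithm}[h]
\caption{BanditMIPS \cite{tiwari}}\label{alg}
\begin{algorithmic}[1]
\State $S\gets[n]$, $t\gets0$
\While{$t<d$ and $|S|>1$}
\State $t\gets t+1$; draw $J_t$ and update $\hat\mu_i(t)$ for each $i\in S$
\State Discard from $S$ every $i$ with $\max_{k\in S}\hat\mu_k(t)-\hat\mu_i(t)>2r_t$
\EndWhile
\State If $|S|=1$, return its element
\State Otherwise compute $\mu_i$ exactly for each $i\in S$ and return a maximizer
\end{algorithmic}
\end{algorithm}

The counter $d_{\mathrm{used}}$ of \cite{tiwari} equals $t-1$, so $r_t$ is exactly the printed radius for $t\ge2$. In the first round the printed radius contains $\log0$, and $s_1=1$ fills this gap. If the first test is skipped instead, our proof applies with every deadline taken to be at least $2$.

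The cost $M$ is the number of coordinate-wise multiplications. An atom costs at most one for each round it takes part in, and at most $d$ more if it reaches the last line. We say that \emph{products are reused} if each $q_jv_{ij}$ is stored and never computed twice. Reuse changes no decision of the algorithm.

\subsection{Sub-Gaussian assumption and the constant $c_0$}\label{sec:c0}

As in \cite{tiwari}, each $q_{J_1}v_{iJ_1}$ is assumed $\sigma$-sub-Gaussian for a known $\sigma>0$. The algorithm's radius at error level $\delta'$ and counter value $s$ is $\sigma\sqrt{2\log(2/\delta')/(s+1)}$. The hypothesis of \cite[Theorem 1]{tiwari} is that this is less than $c_0\sqrt{\log(1/\delta')/s}$ for all $s\ge1$ and all $\delta'$.

No $c_0$ achieves this as $\delta'\to1$. We therefore impose it for $\delta'\le1/2$, a range that includes every level the algorithm uses. On this range the largest value of $\log(2/\delta')/\log(1/\delta')$ is $2$, so the hypothesis is equivalent to $c_0\ge2\sigma$.

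\section{Theoretical Analysis}

\textbf{Analysis of the algorithm:} Each atom receives a deadline that does not involve $d$.

\begin{theorem}\label{thm:main}
Let $c_0\ge2\sigma$ and
\[
\tau_i=\frac{16c_0^2}{\Delta_i^2}\log_+\frac{10c_0\,n}{\delta\Delta_i}+1 .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg} solves \eqref{eq:mips} and discards each atom $i$ with $\tau_i\le d$ within $\tau_i$ rounds. On the same event,
\begin{equation}\label{eq:cost}
M\le\sum_{i\in[n]}\min[\tau_i,\,2d]
\end{equation}
in each of the following cases: \textup{(a)} products are reused; \textup{(b)} no $\tau_i$ lies strictly between $d$ and $2d$; \textup{(c)} $c_0\ge2\sqrt2\,\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Case (c) places no condition on the instance or the implementation. If $c_0\le1/10$ and all $\Delta_i\le n/\delta$, then \eqref{eq:cost} implies \eqref{eq:printed} exactly as printed. These two conditions are only a choice of units, since scaling $\mathbf{q}$, $\sigma$ and $c_0$ together changes neither the run nor the $\tau_i$.

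\medskip\noindent
\textbf{Discussion of the dimension $d$:} Both \eqref{eq:printed} and \eqref{eq:cost} charge $2d$ to the best atom. The deadlines give more. If $d\ge\tau:=\max_{i\ne i^*}\tau_i$, then only $i^*$ remains after at most $\tau$ rounds and the last line is never reached. Hence $M\le n\tau$, with no dependence on $d$ and no need for reuse.

\medskip\noindent
\textbf{Discussion of the proof:} Table~\ref{tab} compares the two arguments. The two deductions in the middle of the classical argument disappear, because the events we bound are outcomes of the elimination test itself.

\begin{table}[h]
\centering
\caption{The steps of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Classical argument & This paper\\
\midrule
Concentration & $n$ means, both tails & $n-1$ differences, one tail\\
Atom $i^*$ survives & deduced from the CIs & read off the tail bound\\
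Atom $i$ leaves & deduced from the CIs once $4r_t<\Delta_i$ & read off the tail bound\\
Solving for $t$ & needed, but missing in \cite{tiwari} & two lines\\
\bottomrule
\end{tabular}
\end{table}

At the last step, \cite{tiwari} replaces $\log(2nd_{\mathrm{used}}^2/\delta)$ by $\log(n/(\delta\Delta_i))$ without justification. Completing the classical argument would not recover the constant. Its condition $4r_t<\Delta_i$ forces both $t>\sigma^2/\Delta_i^2$ and $t>64(\sigma^2/\Delta_i^2)\log t$, and therefore $t>128(\sigma^2/\Delta_i^2)\log(\sigma/\Delta_i)$. For $c_0=2\sigma$, this is asymptotic to $2\tau_i$ as $\Delta_i\to0$.

\medskip\noindent
\textbf{Other confidence intervals:} Tiwari et al.\ also allow other CIs in place of the sub-Gaussian ones. The same deadline handles these, with $32$ in place of $16$.

\begin{theorem}\label{thm:general}
Replace the assumptions of Section~\ref{sec:c0} by the following: for all $i$, all $t\ge1$ and all $0<\delta'\le1/2$, the numbers $C_t(\delta')$ satisfy
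\[
\Pr\bigl(|\hat\mu_i(t)-\mu_i|>C_t(\delta')\bigr)\le\delta',\qquad
C_t(\delta')<c_0\sqrt{\frac{\log(1/\delta')}{t}}.
\]
Run Algorithm~\ref{alg} with $r_t=C_t(\delta/(2nt^2))$. Then the conclusions of Theorem~\ref{thm:main}, apart from case \textup{(c)}, hold with
\[
\tau_i=\frac{32c_0^2}{\Delta_i^2}\log_+\frac{43c_0\,n}{\delta\Delta_i}+1.
\]
On the same event, $M\le\sum_i\min[2\tau_i,2d]$ without further conditions.
\end{theorem}

\noindent
\textbf{Necessity of the corrections:} One family of instances shows that the scale factor, the care with recomputation, and a constant above $16$ in Theorem~\ref{thm:general} are all needed.

\begin{theorem}\label{thm:counter}
Let $n=3$ and $\delta=1/2$, fix any $\kappa,K>0$, and put
$\tau_i^K=\frac{16c_0^2}{\Delta_i^2}\log_+\frac{Kc_0n}{\delta\Delta_i}+1$.
Each of the following happens with probability one on some instance.
\begin{enumerate}
\item[\textup{(i)}] With $c_0=\kappa\sigma$ and all nonzero gaps equal to $1$, inequality \eqref{eq:printed} fails, even if products are reused.
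\item[\textup{(ii)}] With $c_0=2\sigma$ and no reuse, $M>\sum_i\min[\tau_i^K,2d]$.
\item[\textup{(iii)}] With CIs as in Theorem~\ref{thm:general}, an atom with $\tau_i^K<d$ is never discarded.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:counter} are proved in Appendices~\ref{app:general} and~\ref{app:counter}. Neither is used for Theorem~\ref{thm:main}.

\section{Conclusions and Limitations}

The guarantee for BanditMIPS follows from one tail bound for each competitor of the best atom. The classical argument is already short, so the saving in length is modest. The gain is a proof with fewer steps that is complete and attains the stated constant. It proves a corrected theorem, as any valid proof must. We have not optimized the constants $10$, $43$, $32$ and $2\sqrt2$, and we do not treat non-uniform sampling.

\begin{thebibliography}{99}
\bibitem{bmo} V. Bagaria, T. Z. Baharav, G. M. Kamath and D. N. Tse. Bandit-based Monte Carlo optimization for nearest neighbors. arXiv:1805.08321.
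\bibitem{medoids} V. Bagaria, G. M. Kamath, V. Ntranos, M. J. Zhang and D. Tse. Medoids in almost linear time via multi-armed bandits. \emph{AISTATS}, 2018. arXiv:1711.00817.
\bibitem{deheide} R. de Heide. Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903, 2026.
\bibitem{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7:1079--1105, 2006.
\bibitem{kcg} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of A/B testing. \emph{COLT}, 2014. arXiv:1405.3224.
\bibitem{kim} S.-H. Kim and B. L. Nelson. A fully sequential procedure for indifference-zone selection in simulation. \emph{ACM Trans. Model. Comput. Simul.} 11:251--273, 2001.
\bibitem{liu} R. Liu, T. Wu and B. Mozafari. A bandit approach to maximum inner product search. \emph{AAAI}, 2019.
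\bibitem{maron} O. Maron and A. W. Moore. Hoeffding races: accelerating model selection search for classification and function approximation. \emph{NIPS}, 1993.
\bibitem{paulson} E. Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. \emph{Ann. Math. Statist.} 35:174--180, 1964.
\bibitem{saad} E. M. Saad, G. Blanchard and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
\bibitem{slivkins} A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.
\bibitem{tiwari} M. Tiwari, R. Kang, J.-Y. Lee, D. Lee, C. Piech, S. Thrun, I. Shomorony and M. J. Zhang. Faster maximum inner product search in high dimensions. arXiv:2212.07551; also \emph{ICML}, 2024. All statements here refer to the arXiv version.
\end{thebibliography}

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

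\begin{proof}
Put $A=4n/\delta$ and $h_t(y)=2\sigma\sqrt{2(\log y)/t}$, so that $2r_t=h_t(As_t^2)\le h_t(At^2)$. Fix $i\ne i^*$. Its lead $D_t=\hat\mu_i(t)-\hat\mu_{i^*}(t)$ is an average of $t$ independent $2\sigma$-sub-Gaussian variables with mean $-\Delta_i$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:tail}
\Pr\bigl(D_t\ge h_t(y)-\Delta_i\bigr)\le1/y\qquad(y\ge1).
\end{equation}
Let $T_i$ be the first integer $t\ge1$ with $h_t(At^2)+h_t(A)\le\Delta_i$. Then \eqref{eq:tail} gives
\[
\Pr(D_t>2r_t\text{ for some }t)+\Pr(D_{T_i}\ge-2r_{T_i})
\le\sum_{t\ge1}\frac1{As_t^2}+\frac1A=\frac{2+\pi^2/6}{A}<\frac\delta n .
\]
(For a zero gap, put $T_i=\infty$ and omit the second event.) So with probability at least $1-\delta$, neither event occurs for any $i$. Then no atom eliminates $i^*$, so the output is correct, and atom $i$ is gone by the end of round $T_i$ whenever $T_i\le d$.

Next we bound a finite $T_i$. Suppose $t=T_i-1\ge1$, and put $w=t\Delta_i^2/(64\sigma^2)$. By the minimality of $T_i$ and the inequality $(a+b)^2\le\frac43(a^2+3b^2)$,
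\[
8w<\Bigl(\sqrt{\log(At^2)}+\sqrt{\log A}\Bigr)^2\le\tfrac83\log(A^2t).
\]
Since $w\le e^w/e$ and $64/e<25$, it follows that
\[
e^{3w}<A^2t=64(A\sigma/\Delta_i)^2\,w\le(5A\sigma/\Delta_i)^2e^w.
\]
Thus $w<\log(5A\sigma/\Delta_i)$. Including the case $T_i=1$, we have
\begin{equation}\label{eq:deadline}
T_i\le\frac{64\sigma^2}{\Delta_i^2}\log_+\frac{5A\sigma}{\Delta_i}+1,
\end{equation}
which is at most $\tau_i$ because $2\sigma\le c_0$.

Finally we count. An atom with $T_i\le d$ costs at most $T_i\le\min[\tau_i,d]$. Any other atom has $\tau_i>d$ and costs at most $2d$. In case (a) it costs at most $d$. In case (b), $\tau_i\ge2d$. In case (c), \eqref{eq:deadline} gives $\tau_i\ge2(T_i-1)\ge2d$. Each case gives \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Define $D_t$, $h_t$ and $T_i$ as above, now with $\sigma=c_0/\sqrt2$ and $A=12n/\delta$. The derivation of \eqref{eq:deadline} used only $A\ge1$, and $60/\sqrt2<43$, so $T_i\le\tau_i$. The hypothesis says $2C_t(1/y)<h_t(y)$ for $y\ge2$. In particular, $2r_t\le h_t(At^2)$.

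The CIs of radius $r_t$, over all atoms and rounds, fail with total probability at most $\pi^2\delta/12<5\delta/6$. If none fails, then $D_t\le2r_t$ for all $i$ and $t$, so $i^*$ survives.

For each $i$ with $\Delta_i>0$, consider also the CIs of $i$ and $i^*$ at time $T_i$ and level $1/A$. These fail with total probability at most $2n/A=\delta/6$. If none fails, then $D_{T_i}<h_{T_i}(A)-\Delta_i\le-2r_{T_i}$.

Hence, with probability at least $1-\delta$, the output is correct and each atom with $T_i\le d$ is discarded by round $T_i$. Cases (a) and (b) are counted as before. The last claim holds because $T_i>d$ implies $2\tau_i>2d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\begin{proof}
Let $d$ be large and even, and put $\sigma^2=d/(16\log d)$. Let $\mathbf{1}$ be the all-ones vector, and take
\[
\mathbf{q}=\mathbf{1},\qquad\mathbf{v}_1=\mathbf{z}+\mathbf{1},\qquad\mathbf{v}_2=\mathbf{v}_3=\mathbf{z}.
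\]
For (i) and (ii), let half the entries of $\mathbf{z}$ be $\sigma$ and half be $-\sigma$. The sampled products are $\sigma$-sub-Gaussian, since $\cosh x\le e^{x^2/2}$. For (iii), let $\mathbf{z}=0$, $c_0=\sqrt2\,\sigma$ and $C_t(\delta')=c_0\sqrt{\log(1/(2\delta'))/t}$. These CIs are valid because the estimates are exact.

In all three cases $\Delta_2=\Delta_3=1$, and atom $1$ leads the others by exactly $1$ in every round. Also $r_t^2\ge2\sigma^2\log(6t^2)/t$, where for (i) and (ii) we use $s_t\ge t/2$. For $t\le d$ we have $\log(6t^2)/t\ge2(\log d)/d$. Indeed, for $t\le2$ the left side exceeds $1$, and for $t\ge3$ the function $(\log t)/t$ is decreasing. Therefore $2r_t\ge1$ in every round, and no atom is ever discarded. It follows that $M=3d$ with reuse and $M=6d$ without.

For (i), the right side of \eqref{eq:printed} is at most $2d+2(\kappa^2d\log6/\log d+1)$, which is less than $3d$ for large $d$.

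For (ii) and (iii), write $c_0=\gamma\sigma$. For $i=2,3$ and large $d$,
\[
\tau_i^K=\frac{\gamma^2d}{2\log d}\bigl(\log d-\log\log d+O(1)\bigr)+1<\frac{\gamma^2d}{2},
\]
where the $O(1)$ term depends only on $K$ and $\gamma$. With $\gamma=2$ this gives $\sum_i\min[\tau_i^K,2d]<6d$, which is (ii). With $\gamma=\sqrt2$ it gives $\tau_i^K<d$, which is (iii).
\end{proof}

\end{document}
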